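# Clusters are not enough: no sum of per-gene cluster weights is a statistically consistent species tree criterion on six or more taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** STELAR estimates a species tree by dynamic programming over subtree-bipartitions. A simpler form of this dynamic program gives a weight to each cluster and ignores how the cluster is divided. The familiar criteria of this simpler form are statistically inconsistent under the multi-species coalescent (MSC). We ask whether better weights could repair them.

**Results:** We let each gene tree topology give an arbitrary real weight to every cluster, and we sum these weights over the genes and over the clusters of a candidate tree. We assume true gene trees and one individual per species. We prove that a consistent criterion of this form exists if and only if the number $n$ of taxa is at most five. For splits of unrooted trees the condition is $n\le 6$. On more taxa, every weight that prefers a gene tree's own clusters to their nearest-neighbor alternatives has an anomaly zone. Even if the weights are tuned to a known lower bound $f$ on the internal branch lengths, maximizing the rooted score requires $\Omega(f^{-2(n-4)})$ genes in the worst case, for fixed $n\ge6$ and $f\to0$. For small $f$ it requires $\exp(f^{-\Omega(1)})$ genes once $n$ exceeds a fixed power of $1/f$. Exact triplet consensus needs only $O(f^{-2}\log n)$.

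**Conclusions:** On six or more taxa, a consistent score that is summed over genes and clusters must use some information about each cluster's position in the candidate tree. The size of its sister cluster is enough.

**Keywords:** phylogenomics; multi-species coalescent process; statistical consistency; anomaly zone; dynamic programming

## Background

Incomplete lineage sorting causes gene trees to differ from the species tree [1]. Many summary methods therefore score a candidate species tree against each gene tree and maximize the total. Islam et al. [2] count shared triplets in STELAR, and ASTRAL [3] counts shared quartets. Both criteria are statistically consistent under the MSC, and both are optimized by a type of dynamic program (DP) that goes back to Hallett and Lagergren [4].

This DP has two forms. STELAR and ASTRAL attach a weight to each *node* of the candidate tree, described by a subtree-bipartition or a tripartition. The algorithm of Than and Nakhleh [5] for minimizing deep coalescence (MDC) attaches a weight to each *cluster*. The Robinson–Foulds (RF) median is also of the second form. Cluster weights are attractive because there are fewer of them, and because each one can be read as the support for a clade, whatever the rest of the tree may be.

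The best-known methods based on cluster weights are inconsistent. This was shown for MDC by Than and Rosenberg [6], for greedy clade consensus by Degnan et al. [7], and for greedy split consensus by Allman et al. [8]. Each of these results concerns one particular weight. They do not suggest a general obstruction, since clade frequencies identify the species tree [9] and the consistent method STAR uses nothing else [10, 11].

We ask whether STELAR's subtree-bipartitions are necessary, or whether some cluster weight would also be consistent. To our knowledge this question has not been considered. We allow the weight of a cluster to depend in any way on the whole gene tree topology, the taxon names and the number of taxa. We show that every such weight fails on six or more taxa, and that six is the exact threshold. We also show that the failure cannot be confined to very short branches without a superpolynomial cost in data.

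## Methods

Earlier inconsistency proofs study species trees with very short and very long branches [6, 7, 12], and we use the same device. Because our weight is unknown, we cannot evaluate it on such trees. We instead treat the ties that must occur at zero-length branches as linear equations for the weight.

### Definitions and notation

Let $\mathcal X$ be a set of $n\ge3$ taxa. Trees are rooted and binary unless stated otherwise. A *cluster* is a set $K\subsetneq\mathcal X$ with $|K|\ge2$, and $\mathcal C(T)$ is the set of the $n-2$ clusters of a tree $T$. We abbreviate $\{a,b\}$ to $ab$.

Two sets $K,K'$ *cross* if $A=K\cap K'$, $B=K\setminus K'$ and $C=K'\setminus K$ are all nonempty. If a tree $S$ has a subtree of the form $((A,B),C)$, we call $K'$ a *rival* of $K$ in $S$. Replacing $K$ by $K'$ is then a nearest-neighbor interchange (NNI), and $K$ is the only cluster of $S$ that $K'$ crosses. We use two elementary facts.

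- **(F1)** Suppose $K$ and $K'$ cross, and $\mathcal L$ is a family of pairwise non-crossing clusters, none of which crosses $K$ or $K'$. Then $K'$ is a rival of $K$ in some tree that contains $\mathcal L$. Indeed, each member of $\mathcal L$ lies inside $A$, $B$ or $C$, or else contains or avoids $A\cup B\cup C$.
- **(F2)** Two distinct proper subsets of a set $U$, each of size at least two, either cross each other or are both crossed by some pair in $U$.

A *species tree* $\sigma$ is a tree with positive, finite internal branch lengths in coalescent units. Gene trees are independent topologies drawn from the MSC on $\sigma$, with one individual per species. Their distribution extends continuously to *limiting* species trees, whose lengths lie in $[0,\infty]$.

A *forest* is a set of trees, called *lineages*, whose leaf sets partition $\mathcal X$. The forest of $n$ single leaves is denoted by $o$. We write other forests by listing their nontrivial lineages, as in $[ab]$, $[ab,cd]$ and $[(ab)c]$. Joining a pair $p$ of lineages of a forest $\pi$ gives the forest $\pi+p$.

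We work with formal linear combinations of forests. For $U\subseteq\mathcal X$, put

$$Q_U\pi=\sum_p(\pi+p),\qquad G_U\pi=\sum_p\big((\pi+p)-\pi\big),$$

where $p$ ranges over the pairs of lineages of $\pi$ that lie inside $U$. Under the MSC, a branch of length $x$ above the cluster $U$ acts on the distribution of the forest by $e^{xG_U}$. In the root population, uniformly random pairs are joined until one tree remains.

### Problem definition

A *cluster weight* is any real function $w(K,g)$ of a cluster $K$ and a gene tree topology $g$. It defines the score

$$s(S,g)=\sum_{K\in\mathcal C(S)}w(K,g).$$

- **Input:** gene trees $g_1,\dots,g_k$ on $\mathcal X$.
- **Output:** a tree $S$ that maximizes $\sum_i s(S,g_i)$.

We call this the *exact method*. The *greedy method* scans all clusters in decreasing order of $\sum_i w(K,g_i)$ and keeps each one that crosses no cluster already kept. A method is *consistent* if, for every species tree, the probability that it returns the true topology however ties are broken tends to 1.

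Let $F_K(\sigma)$ be the expectation of $w(K,g)$ under $\sigma$. Let $F_K(\pi)$ be its expectation when the forest $\pi$ enters the root population, extended linearly to combinations of forests. Conditioning on the first join gives

$$F_K(\pi)=\operatorname{avg}_p F_K(\pi+p),\qquad\text{that is,}\qquad F_K(G_{\mathcal X}\pi)=0. \tag{1}$$

An *anomaly* of $w$ is a species tree $\sigma$, a cluster $K$ of $\sigma$ and a rival $K'$ of $K$ such that $F_{K'}(\sigma)>F_K(\sigma)$. By continuity, an anomaly persists on an open set of branch lengths.

We call $w$ *faithful* if $w(K,T)>w(K',T)$ whenever $K'$ is a rival of $K$ in $T$. This holds, in particular, if the exact method has $T$ as its unique optimum whenever all gene trees equal $T$.

### Analysis of statistical consistency

The following lemma is the source of the number six. We will apply it both exactly and with an error term.

**Lemma 0.1** *Let $|U|=u\ge5$ and $\delta\ge0$. Let $\theta(K,p)$ be defined for sets $K\subsetneq U$ with $|K|\ge2$ and pairs $p\subseteq U$, and be invariant under permutations of $U$. Suppose that*

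*(i) for some $\theta_0$, we have $|\theta(K,p)-\theta_0|\le\delta$ whenever $K\ne p$ and $K$ does not cross $p$;*

*(ii) for every $V\subseteq U$, the sums $\sum_{p\subseteq V}\theta(K,p)$ for different $K\subsetneq V$ differ by at most $\delta$.*

*If $u\ge6$, then $|\theta(K,p)-\theta_0|=O(u\delta)$ for all $K$ and $p$. If $u=5$ and $\delta=0$, then $\theta(p,p)-\theta_0=2(\theta_0-\theta(K,p))$ for every pair $K$ that crosses $p$.*

*Proof* By invariance, we can write $\theta(p,p)=\theta_0+\kappa$, and $\theta(K,p)=\theta_0-\eta_i$ when $K$ crosses $p$ and $|K|=i$. Such a $K$ inside a set $V$ of size $v$ crosses $i(v-i)$ pairs of $V$. So (i) and (ii) give

$$\kappa-2(v-2)\eta_2=-i(v-i)\eta_i+O(v^2\delta)\qquad(3\le i<v\le u).$$

For $u=5$ and $\delta=0$, we have $\kappa-4\eta_2=-3\eta_3$ and $\kappa-6\eta_2=-6\eta_3$. Hence $\kappa=2\eta_2$.

Now let $u\ge6$. Taking $v=5$ gives $4\eta_4=6\eta_3+O(\delta)$. Taking $v=u$ gives $3(u-3)\eta_3=4(u-4)\eta_4+O(u^2\delta)$. Together these give $3(u-5)\eta_3=O(u^2\delta)$, so $\eta_3=O(u\delta)$.

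The equations for $v=u$ now give $\eta_i=O(u\delta)$ for all $i\ge3$, and also $\kappa-2(u-2)\eta_2=O(u^2\delta)$. Since $\kappa-6\eta_2=O(u\delta)$, both $\eta_2$ and $\kappa$ are $O(u\delta)$. □

**Theorem 0.2** *Let $n\ge6$ and let $w$ be any cluster weight. At least one of the following holds.*

*(a) The weight has an anomaly with $|K\cup K'|\le6$.*

*(b) $F_{ab}(\sigma)=F_{ac}(\sigma)$ for all distinct $a,b,c$ and every species tree $\sigma$ of the form $(((a,b),c),R)$, where $R$ is any tree on the remaining taxa.*

*Consequently, neither the exact nor the greedy method is consistent. If $w$ is faithful, then (a) holds, and on an open set of branch lengths both methods return a wrong tree with probability tending to 1.*

*Proof* Suppose that (a) fails. By continuity,

$$F_K(\sigma)\ge F_{K'}(\sigma) \tag{2}$$

for every limiting species tree $\sigma$ in which $K'$ is a rival of $K$ and $|K\cup K'|\le6$.

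The average of $w(\tau K,\tau g)$ over all permutations $\tau$ of $\mathcal X$ also satisfies (2). If (b) holds for this average, then it holds for $w$, because an average of nonnegative differences vanishes only if each of them does. We may therefore assume that $w$ is invariant under relabelling. Fix six taxa $W=\{a,b,c,d,e,h\}$.

*Step 1: forced ties.* Let $K,K'\subsetneq W$ cross. Let $U,V\subseteq W$ have size at least two and satisfy $V\subseteq U$ or $V\cap U=\emptyset$. Suppose that neither $U$ nor $V$ crosses $K$ or $K'$.

By (F1), there is a tree containing $U$ and $V$ in which $K'$ is a rival of $K$. Give length $x$ to the branch above $V$, length $y$ to the branch above $U$, and length zero to all other branches. If $U=V$ the two lengths add, and by (1) a branch above $\mathcal X$ has no effect.

The branch above $K$ has length zero, so replacing $K$ by $K'$ does not change the gene tree distribution. Thus (2) applies in both directions, and $F_K=F_{K'}$ at $e^{yG_U}e^{xG_V}o$ for all $x,y\ge0$. Comparing the coefficients of $1,x,y$ and $xy$ gives equality at $o$, $G_Vo$, $G_Uo$ and $G_UG_Vo$. These combinations span $Q_Vo$ and $Q_UQ_Vo$.

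By (F2), applied to sets of lineages, we obtain the following ties.

- **(T1)** At each of $o$, $[ab]$, $[ab,cd]$ and $[(ab)c]$, all proper subsets of $W$ that are unions of at least two lineages have the same value of $F$. We call these clusters *neutral*.
- **(T2)** If $U\subseteq W$ contains or avoids $ab$, then at $Q_U[ab]$ all proper subsets of $U$ that are unions of at least two lineages of $[ab]$ have the same value.
- **(T3)** If $V\subseteq U\subseteq W$, then at $Q_Vo$, and also at $Q_UQ_Vo$, all clusters $K\subsetneq V$ have the same value.

So Lemma 0.1 applies with $\delta=0$ to $\theta(K,p)=F_K([p])$ on $W$. It shows that

$$F_{ab}([p])=F_{ac}([p])\quad\text{for every pair }p\subseteq W. \tag{3}$$

The lemma also applies to $\theta(K,p)=F_K(Q_U[p])$ on $U$, when $|U|$ is 5 or 6. Put $\xi_3=Q_{abcde}[ab]$ and $\xi_4=Q_W[ab]$. Then

$$F_{ab}(\xi_4)=F_{ac}(\xi_4)=F_{cd}(\xi_4), \tag{4}$$

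$$F_{ab}(\xi_3)-F_{cd}(\xi_3)=2\big(F_{cd}(\xi_3)-F_{ac}(\xi_3)\big). \tag{5}$$

*Step 2: forests with two joins.* At each forest with two joins inside $W$, we measure $F_K$ relative to the common value of the neutral clusters. This does not affect any comparison between clusters. By invariance, each relative value depends only on the pattern that the cluster forms with the forest. We name the values that we need as follows.

| Cluster $K$ | $ab$ | $ae$ | $ac$ | $aeh$ | $abce$ |
|---|---|---|---|---|---|
| Value at $[ab,cd]$ | $t$ | $\beta$ | $\gamma$ | $\beta'$ | $\alpha$ |

| Cluster $K$ | $ab$ | $ac$ | $ad$ | $cd$ | $cde$ | $abde$ |
|---|---|---|---|---|---|---|
| Value at $[(ab)c]$ | $r$ | $r'$ | $\gamma'$ | $q$ | $q'$ | $\alpha'$ |

For $m=3,4$ we have $\xi_m=\sum_z[(ab)z]+\sum_{zz'}[ab,zz']$, where $z$ and the unordered pair $zz'$ range over the first $m$ of the taxa $c,d,e,h$. Counting patterns gives

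$$\begin{aligned}
F_{ab}(\xi_m)&=mr+\tbinom m2t,\\
F_{ac}(\xi_m)&=r'+(m-1)(\gamma+\gamma')+\tbinom{m-1}2\beta,\\
F_{cd}(\xi_m)&=2q+t+2(m-2)\beta,\\
F_{cde}(\xi_m)&=3q'+3(m-3)\beta',\\
F_{abcd}(\xi_m)&=(m-2)(\alpha'+2\alpha).
\end{aligned}$$

By (T2), the last three expressions are equal for $m=3$ and for $m=4$. The last expression doubles from $m=3$ to $m=4$, which forces $2q+t=0$. Comparing the increments of the third and fourth expressions gives $3\beta'=2\beta$.

Next apply (T2) with $U=cdeh$ to the clusters $cd$ and $cde$. This gives $t+4\beta=3\beta'$. Therefore

$$t=-2\beta,\qquad F_{cd}(\xi_3)=2\beta,\qquad F_{cd}(\xi_4)=4\beta.$$

Equation (4) now gives $r=4\beta$ and $r'+3(\gamma+\gamma')=\beta$. Hence $F_{ab}(\xi_3)=6\beta$, and (5) gives $F_{ac}(\xi_3)=0$. This says that $r'+2(\gamma+\gamma')=-\beta$, so $r'=-5\beta$.

The forests $[ab,cd]$ and $[(ab)c]$ arise from limiting species trees with lengths $0$ and $\infty$. At the first, (2) with the rival $ae$ gives $t\ge\beta$, so $\beta\le0$. At the second, (2) with the rival $ac$ gives $r\ge r'$, so $\beta\ge0$. Thus $\beta=0$ and $r=r'$.

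Put $D=F_{ab}-F_{ac}$ and $P=abc$. We have shown that $D([(ab)c])=0$. The symmetry between $b$ and $c$ gives $D([(ac)b])=D([(bc)a])=0$. Together with (T1) and (3), this shows that $D$ vanishes on every forest whose joins all lie inside $P$.

*Step 3: binary species trees.* Let $\zeta_{x,y}$ be the distribution of the forest on $P$ that leaves the top of the species subtree $((a,b){:}x,c){:}y$. We claim that

$$D(\zeta_{x,y}\cup\omega)=0\quad\text{for all }x,y\text{ and every forest }\omega\text{ on }\mathcal X\setminus P.$$

We use induction on the number of joins in $\omega$. Step 2 is the base case. Suppose the claim holds for a forest $\omega$ whose lineages have leaf sets $R_1,\dots,R_m$, where $m\ge2$. Put $\xi=\zeta_{x,y}\cup\omega$. Then

$$G_{\mathcal X}\xi+(m-1)G_P\xi=\sum_iG_{P\cup R_i}\xi+\sum_{i<j}G_{R_i\cup R_j}\xi .$$

The functional $D$ vanishes on the left side, by (1) and because $G_P\xi=\partial_y\xi$.

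For each set $U$ on the right side, $e^{zG_U}\xi$ arises from a limiting species tree containing $((a,b),c)$. By (2), $D(e^{zG_U}\xi)\ge0$ for all $z\ge0$, with equality at $z=0$. Hence $D(G_U\xi)\ge0$. These nonnegative terms sum to zero, so each of them is zero. Taking $U=R_i\cup R_j$ proves the claim for the forest obtained by joining these two lineages.

Under $\sigma=(((a,b),c),R)$, the forests on the two sides of the root are independent. So $D(\sigma)$ is an average of the quantities in the claim, and (b) follows.

*Step 4: consequences.* In either case there are a species tree $\sigma$, a cluster $K$ of $\sigma$ and a rival $K'$ such that $Z=w(K,g)-w(K',g)$ has mean at most zero.

Each method needs $Z_1+\dots+Z_k>0$ in order to succeed however ties are broken. For the exact method, this follows by comparing the true tree with its NNI neighbor. For the greedy method, $K'$ must be rejected, and $K$ is the only true cluster that can reject it.

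The probability of this event tends to $0$ if the mean is negative or $Z$ is identically zero. Otherwise it tends to $1/2$. So neither method is consistent.

Finally, letting all lengths tend to infinity in (b) gives $w(ab,T)=w(ac,T)$ for $T=(((a,b),c),R)$. A faithful weight must therefore satisfy (a). On an open set of branch lengths, $Z_1+\dots+Z_k$ is then negative with probability tending to 1. □

### Sample size analysis

Theorem 0.2 does not bound the size of the anomaly zone. One might therefore choose a small $f$ and design a weight that works whenever all branches have length at least $f$. We now show that any such weight needs a very large number of genes.

Let $k(w,f)$ be the least $k_0$ with the following property. For every $k\ge k_0$ and every species tree with all internal lengths at least $f$, the true topology is the unique optimum of the exact method with probability at least $2/3$. If there is no such $k_0$, put $k(w,f)=\infty$.

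The corresponding number for the exact version of STELAR is $O(f^{-2}\log n)$ when $f\le1$. Indeed, each true triplet is more probable than each of its alternatives by at least $1-e^{-f}$, so Hoeffding's inequality and a union bound apply. The analogous argument for quartets is in [13].

**Theorem 0.3** *There is an absolute constant $c_0$ such that, for $6\le m\le n$ and $0<f\le m^{-c_0}$, every cluster weight $w$ on $n$ taxa satisfies*

$$k(w,f)\ \ge\ (m^{c_0}f)^{-2(m-4)}.$$

*In particular, $k(w,f)=\Omega(f^{-2(n-4)})$ for fixed $n\ge6$ as $f\to0$. Also, $k(w,f)\ge\exp(\Omega(f^{-1/c_0}))$ when $f$ is sufficiently small and $n\ge f^{-1/c_0}$. The weight may depend on $f$ and need not be faithful.*

*Proof* The two special cases follow by taking $m=n$ and $m=\lfloor(ef)^{-1/c_0}\rfloor$.

For the main bound, assume that $k(w,f)$ is finite. For fixed $k$ the success probability is continuous in the branch lengths, so the defining property also holds for lengths in $[f,\infty]$. Make a set of $m$ taxa a cluster, fix the tree outside it, and make the branch above it and all outside branches infinite. This induces a weight on $m$ taxa whose value of $k(\cdot,f)$ is no larger. We may therefore assume that $m=n$.

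By the law of large numbers, the true topology maximizes the expected score whenever all lengths lie in $[f,\infty]$. We will show that this forces almost all differences in score to arise from the last few joins in the gene tree.

Let $\nu$ be a large absolute constant, and put

$$c_0=4\nu,\qquad N=n^\nu,\qquad \varepsilon=Nf,\qquad \rho=N^2f .$$

Then $N^4f\le1$, $\ f/\varepsilon=\varepsilon/\rho=1/N$ and $\rho\le N^{-2}$. We write $y\lesssim z$ for $y\le n^{O(1)}z$, where the exponent is absolute and does not depend on $\nu$.

Let $s(S,\pi)=\sum_{K\in\mathcal C(S)}F_K(\pi)$. For $0\le j\le n-2$, define

$$x_j=\max\big\{\,|s(S,\pi)-s(S',\pi)|\ :\ S,S'\text{ trees},\ \pi\text{ a forest with }j\text{ joins}\,\big\}.$$

A forest with $n-2$ joins determines the gene tree. So $x=x_{n-2}$ is the largest difference between two scores on a single gene tree. We have $x_j\le x$ for all $j$, and $x>0$ because otherwise all trees always tie.

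**Claim.** *For every $j$, we have $\rho^jx_j\le\rho^{n-4}x$.*

Choose $j$ to maximize $\rho^jx_j$. The claim is immediate if $j\ge n-4$, so suppose that $j\le n-5$. Rescale $w$ so that $x_j=1$. Then

$$x_{j+i}\le\rho^{-i}\quad\text{for every admissible integer }i,\text{ positive or negative}. \tag{6}$$

We will derive $x_j\lesssim1/N$, which is a contradiction when $\nu$ is large.

Say that a tree $S$ *refines* $\pi$ if every lineage of $\pi$ is a subtree of $S$. Give infinite length to the branches of $S$ inside and directly above these lineages, and lengths at most $\ell$ to the others. The forest entering the root population is then obtained from $\pi$ by further joins. The finite branches have total length at most $n\ell$, and joins occur at rate at most $n^2$. Hence

$$\Pr(\text{at least } i \text{ further joins before the root population})\le(n^3\ell)^i. \tag{7}$$

*Step 1: refinements are almost optimal.* Let $S$ refine $\pi$, and give all the finite branches length $f$. With probability at least $1/2$ there is no further join. Since $S$ maximizes the expected score, (6) and (7) show that every tree $S'$ satisfies

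$$s(S',\pi)-s(S,\pi)\lesssim
\begin{cases}
f/\rho=N^{-2}&\text{if }\pi\text{ has }j\text{ joins},\\
f&\text{if }\pi\text{ has }j-1\text{ joins}.
\end{cases} \tag{8}$$

Every tree refines $o$, so $j=0$ would give $x_0\lesssim N^{-2}$. We may thus assume that $j\ge1$.

Fix a forest $\pi$ with $j-1$ joins. Let $U$ be its set of lineages, so that $|U|=n-j+1\ge6$. We identify subsets of $U$ with the corresponding sets of taxa.

*Step 2: approximate ties.* Let $K,K'\subsetneq V\subseteq U$, each containing at least two lineages, and put $\Delta=F_K-F_{K'}$. We show that

$$\Big|\sum_{p\subseteq V}\Delta(\pi+p)\Big|\lesssim 1/N. \tag{9}$$

By (F2), it suffices to treat the case where $K$ and $K'$ cross. Then $\Delta$ is the difference between the scores of two refinements of $\pi$, so $|\Delta(\pi)|\lesssim f$ by (8). If $V=U$, then (9) follows from (1).

Otherwise, use (F1) to choose a refinement of $\pi$ that contains $V$ and in which $K'$ is a rival of $K$. Give length $\varepsilon$ to the branch above $V$, and length $f$ to the other finite branches. The expectation of $\Delta$ is nonnegative, and we split it according to the forest that enters the root population.

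- The forest $\pi$ contributes $\lesssim f$ in absolute value.
- The forest $\pi+p$ has probability $\varepsilon\mathbf 1[p\subseteq V]$, up to an error $\lesssim f+\varepsilon^2$. Also $|\Delta(\pi+p)|\le x_j=1$.
- Forests with two or more further joins contribute at most $\sum_{i\ge2}(n^3\varepsilon)^i\rho^{1-i}\lesssim\varepsilon^2/\rho$ in absolute value.

Dividing by $\varepsilon$ gives

$$-\sum_{p\subseteq V}\Delta(\pi+p)\lesssim f/\varepsilon+\varepsilon/\rho=2/N .$$

Exchanging $K$ and $K'$ proves (9).

*Step 3: the next join carries little information.* Let $\tau$ range over the permutations of $U$, and put

$$\theta(K,p)=\operatorname{avg}_\tau F_{\tau K}(\pi+\tau p).$$

This function is invariant under permutations of $U$. It satisfies hypothesis (ii) of Lemma 0.1 with $\delta\lesssim1/N$, by (9). It satisfies hypothesis (i) by (8), (F1) and (F2), applied to the lineages of $\pi+p$. So any two values of $\theta$ differ by $\lesssim1/N$.

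Choose a refinement $S_0$ of $\pi$ in which some pair $p_0$ of lineages are sisters. Let $\tau S_0$ be obtained by permuting the lineages as subtrees. Then $\tau S_0$ refines $\pi+\tau p_0$. By (1),

$$\operatorname{avg}_\tau\big[s(\tau S_0,\pi+\tau p_0)-s(\tau S_0,\pi)\big]
=\sum_K\big[\theta(K,p_0)-\operatorname{avg}_p\theta(K,p)\big]\lesssim1/N. \tag{10}$$

Here $K$ ranges over the clusters of $S_0$ that contain at least two lineages. The remaining clusters do not depend on $\tau$, and their contributions cancel by (1).

Write $M(\pi')=\max_Ss(S,\pi')$. By (8) and (10),

$$\operatorname{avg}_pM(\pi+p)-M(\pi)\lesssim1/N .$$

Also $M(\pi)-s(S,\pi)\le x_{j-1}\le\rho$ for every tree $S$. Using (1) again, we obtain

$$\operatorname{avg}_p\big[M(\pi+p)-s(S,\pi+p)\big]\lesssim1/N .$$

The terms of this average are nonnegative, and there are fewer than $n^2$ of them. So each term is $\lesssim1/N$. Every forest with $j$ joins has the form $\pi+p$ for some $\pi$ and $p$. Hence $x_j\lesssim1/N$, which proves the claim.

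*Step 4: signal and noise.* Take any topology $S$ and give all its internal branches length $f$. By the definition of $x$, there are a tree $S'$ and a gene tree $g_0$ with $|s(S,g_0)-s(S',g_0)|\ge x/2$. Put $Z=s(S,g)-s(S',g)$, so that $|Z|\le x$. By (7) and the claim,

$$|\mathbb EZ|\le\sum_{i\ge0}(n^3f)^ix_i\le2\rho^{n-4}x .$$

The gene tree $g_0$ has probability at least $\frac12\prod_{i=2}^n\binom i2^{-1}\ge n^{-2n}$. Since $n-4\ge n/3$ and $\nu$ is large, the standard deviation of $Z$ is therefore at least $n^{-n}x/3$. The Berry–Esseen theorem gives

$$\Pr(Z_1+\dots+Z_k>0)\le\tfrac12+6n^n\big(\sqrt k\,\rho^{n-4}+k^{-1/2}\big).$$

Take $k=\lceil(N\rho)^{-2(n-4)}\rceil$. Since $N\rho\le1/N$, the right side is at most $\frac12+18n^nN^{-(n-4)}$, which is less than $2/3$ for large $\nu$. Thus $k(w,f)>k\ge(n^{c_0}f)^{-2(n-4)}$. □

## Results

### Results on unrooted trees

A *split weight* is any real function of a nontrivial split and an unrooted gene tree. We define the two methods, faithfulness and consistency as before, using unrooted topologies and unrooted NNI moves.

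**Corollary 0.4** *Let $n\ge7$. No split weight makes the exact or the greedy method consistent. For every faithful split weight, there is an open set of species trees on which some true split has smaller expected weight than one of its NNI alternatives. The bound of Theorem 0.3 holds for split weights when $6\le m\le n-1$.*

*Proof* Give each cluster $K$ the weight of the split $K\,|\,\mathcal X\setminus K$, with weight zero if this split is trivial. In both cases of Theorem 0.2 we have $|K\cup K'|\le6<n$. The interchange therefore replaces exactly one nontrivial split of the unrooted tree, and Step 4 of that proof applies.

For the last statement, make one taxon an outgroup and put an infinite branch above all the others. The split weight then becomes a cluster weight on $n-1$ taxa. □

### Results on small numbers of taxa

We now show that both thresholds are exact. For a pair $p$ of taxa, let $d_g(p)$ be the number of clusters of $g$ that contain $p$.

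Allman, Degnan and Rhodes proved that the expected STAR distance is an ultrametric that exactly fits the rooted species tree [11, Theorem 3.2]. In our notation, their result says that

$$\mathbb E\,d_g(p)=\ell_0+\sum_{L\in\mathcal C(S),\ p\subseteq L}\ell_L,\qquad\text{with every }\ell_L>0, \tag{11}$$

where $S$ is the true topology. They also proved that the expected number of edges between two leaves of the unrooted gene tree is a tree metric that exactly fits the unrooted species tree [14, Theorem 4.2].

**Theorem 0.5** *For $n\le5$ there is a faithful cluster weight under which, for every species tree, each true cluster has larger expected weight than each false cluster. The same holds for split weights when $n\le6$. For these weights, both the exact and the greedy method are consistent.*

*Proof* Put $\eta_2=\eta_4=3$ and $\eta_3=2$, and define

$$w(K,g)=6\cdot\mathbf 1[|K|=2]\,d_g(K)-\eta_{|K|}\sum_{p\text{ crossing }K}d_g(p).$$

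By (11), $F_K(\sigma)=\ell_0\Theta(K,\mathcal X)+\sum_{L\in\mathcal C(S)}\ell_L\Theta(K,L)$, where

$$\Theta(K,L)=6\cdot\mathbf 1[|K|=2,\ K\subseteq L]-\eta_{|K|}\,|K\cap L|\,|L\setminus K| .$$

If $K\subsetneq L$ and $|L|\le5$, direct substitution gives $\Theta(K,L)=-6(|L|-3)$. In particular, $\Theta(K,\mathcal X)$ does not depend on $K$.

For a cluster $L$, put $\lambda_L=0$ if $|L|\le3$, and $\lambda_L=-6$ if $|L|=4$. There are three cases.

- If $K\ne L$ does not cross $L$, then $\Theta(K,L)=\lambda_L$. When $|L|=4$, such a cluster $K$ must lie inside $L$.
- If $K=L$, then $\Theta(K,L)\ge0\ge\lambda_L$.
- If $K$ crosses $L$, then $\Theta(K,L)<\lambda_L$. When $|L|=4$, the values are $-9,-8,-9$ for $|K|=2,3,4$.

A true cluster crosses no cluster of $S$. A false cluster equals none of them and crosses at least one. This proves the comparison, and consistency follows from the law of large numbers. Faithfulness follows in the same way, because $d_T$ itself has the form (11) with $S=T$.

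For split weights, fix a taxon $z$ and root all unrooted trees at $z$. Splits become clusters on $n-1\le5$ taxa. If $D_g$ counts the edges between two leaves, then

$$d_g(ab)=\tfrac12\big(D_g(z,a)+D_g(z,b)-D_g(a,b)\big)-1 .$$

By [14], equation (11) holds for the species tree rooted at $z$. The same weight therefore works. □

### Results on existing criteria

The MDC weight is minus the number of extra lineages above $K$ [5]. The RF median and greedy consensus use $w(K,g)=\mathbf 1[K\in\mathcal C(g)]$. Transfer support [15], evaluated against gene trees, is a split weight. All of these are faithful, so they have anomalies on six or more taxa in the rooted case and on seven or more in the unrooted case. The same is true of their positive combinations, and of any rescaling by a positive function of the cluster and of the gene tree.

Two natural modifications do not restore consistency of the exact method.

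First, one may restrict the search to clusters that occur in the input. For a fixed species tree every cluster eventually occurs, so the limit is unchanged.

Second, one may add to $s(S,g)$ a term $b(S)$ that corrects for tree shape. If the corrected score is consistent, then by continuity all trees tie in expectation at the star tree. This gives $b(S)=\text{const}-\sum_{K\in\mathcal C(S)}F_K(o)$. The corrected score therefore comes from the cluster weight $w(K,g)-F_K(o)$, and Theorem 0.2 applies to it.

### Results on richer scores

Our model has two restrictions: a weight sees only one cluster of the candidate tree, and only one gene tree. Relaxing either restriction slightly gives consistency for every $n$. Both constructions below are short applications of known ideas.

*One integer of context suffices.* Let $\operatorname{sis}_S(K)$ be the number of taxa in the sister of $K$ in $S$, and consider

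$$\sum_{K\in\mathcal C(S)}\operatorname{sis}_S(K)\sum_{p\subseteq K}d_g(p).$$

This is the clustering objective of Moseley and Wang [16], applied to the STAR similarities. It equals the sum of $d_g(ab)$ over all triplets $ab|c$ of $S$. By (11), the true triplet uniquely maximizes the expectation on each set of three taxa. The score is therefore consistent.

*Two genes at a time suffice.* For distinct taxa $a,a',b$, let

$$z_{aa'b}(g)=\mathbf 1[g\text{ displays }ab|a']-\mathbf 1[g\text{ displays }a'b|a].$$

Its mean is zero exactly when the species tree displays $aa'|b$ [7]. In the spirit of the clade invariants of [9], give $K$ the weight

$$-\sum_{a,a'\in K,\ b\notin K}z_{aa'b}(g)\,z_{aa'b}(g')$$

for two independent gene trees $g,g'$. Its expectation is zero for true clusters and negative for false ones. Summing it over disjoint pairs of genes therefore gives a consistent criterion.

## Discussion and Conclusions

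We have determined when a species tree can be estimated consistently by summing per-gene weights over its clusters or splits. This is possible on at most five taxa for rooted trees, and on at most six for unrooted trees. The inconsistency of MDC and of greedy consensus on larger trees is thus shared by every method of the same form. The node weights of STELAR and ASTRAL supply information that no cluster weight can replace.

The results also bear on branch support. On six or more taxa, a faithful measure of clade support that is averaged over genes, and that ignores the rest of the estimated tree, must sometimes rank a false clade above a true one. This happens even with unlimited error-free data.

Our theorems have limits. They guarantee failure on some species tree topologies, whereas the results of [6, 7] for their particular weights cover every topology with at least five taxa. They also concern gene tree topologies only, and do not apply to weights that use coalescence times.

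Two questions remain open. We do not know whether, for every $n$ and $f>0$, some weight has finite $k(w,f)$. If not, a single lower bound on the branch lengths would leave room for an anomaly under every faithful weight. We have also not optimized the exponents in Theorem 0.3, and their true values would measure how much is gained by scoring subtree-bipartitions.
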